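# A sharp threshold for approximating state similarity in stochastic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics can be approximated at scale when the environment and the policy are deterministic. We determine how far this extends to stochastic systems given by a simulator. With the on-policy metric normalized to $[0,1]$, independent rollouts achieve any additive error above $1/4$ in polynomial time. We prove that achieving any error below $1/4$ is PSPACE-complete, and that neural networks of polynomial size can always do so if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. The worst-case guarantee of the MICo distance is therefore optimal. The hard instances are deterministic two-action MDPs under the uniform policy, and each is exactly bisimilar to a known chain of polynomial size. We also prove average-case hardness for learned metrics and abstractions, and NP-hardness when the horizon is only $O(\log^* n)$.

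## 1 Introduction

A **Markov Decision Process (MDP)** consists of finite sets $\mathcal S$ and $\mathcal A$ of states and actions, next-state distributions $\mathcal P(s,a)$, rewards $\mathcal R(s,a)\in[0,1]$, and a discount $\gamma\in(0,1)$. Its *horizon* is $H=1/(1-\gamma)$. In deep reinforcement learning a state is a long string of bits, and $\mathcal P$ is a program that samples the next string. A scalable method must run in time polynomial in the size of that program, which rules out enumerating $\mathcal S$.

Bisimulation metrics (Ferns, Panangaden, and Precup 2004) measure how differently two states behave. Consider two states from which one fair coin will decide whether the agent receives reward $0$ forever or reward $1$ forever. If the coin is tossed at the same step from both states, their distance is zero. If it is tossed at different steps, no step-by-step matching can correlate the outcomes, and the distance is about half the largest possible value.

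Castro (2020) introduced an on-policy version of the metric and trained neural networks to approximate it in large deterministic MDPs. He proposed two continuations: handling stochastic systems, and using the metric to learn representations. Scalable methods for stochastic systems have since either restricted the dynamics (Zhang et al. 2021) or changed the distance, as MICo does (Castro et al. 2021). General algorithms for the metric itself have costs polynomial in $|\mathcal S|$ (Calo et al. 2024; 2025). This leaves open whether a better loss, architecture or algorithm could remove the compromise.

We answer this question with four contributions:

1. A construction that hides any PSPACE computation in the map from a state to its bisimulation class. The system tosses one coin per step and has a small, known quotient (Theorem 2).
2. The exact threshold of efficient approximability, for algorithms and for networks (Theorem 4 and Corollary 1). MICo attains it.
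3. Average-case lower bounds. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, there are systems on which no small network predicts the metric noticeably better than a constant, and no small encoder recovers the quotient (Theorem 5).
4. Hardness at nearly constant horizons, and for every fixed discount (Theorem 6).

The main text gives proof sketches. Complete proofs are in the appendix.

## 2 Background

For a cost $D$ on pairs of states, let $\mathcal W_1(D)(\mu,\nu)$ be the least expected cost of a coupling of $\mu$ and $\nu$. The normalized **bisimulation metric** $D_\sim$ is the unique solution of

$$D_\sim(s,t)=\max_{a}\Big[(1-\gamma)\,|\mathcal R(s,a)-\mathcal R(t,a)|+\gamma\,\mathcal W_1(D_\sim)\big(\mathcal P(s,a),\mathcal P(t,a)\big)\Big].\tag{1}$$

It is a pseudometric with values in $[0,1]$, and it vanishes exactly on bisimilar pairs (Ferns, Panangaden, and Precup 2004).

A policy $\pi$ turns an MDP into a *chain*, that is, a one-action MDP with rewards $r(s)$ and transitions $P(s)$. We write $D$ for the metric of a chain. It equals $(1-\gamma)d^\pi_\sim$, where $d^\pi_\sim$ is the on-policy metric of Castro (2020). States of different systems are compared in their disjoint union.

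We use two standard facts; see Chen, van Breugel, and Worrell (2012) for the first. A *Markov coupling* is a Markov chain $(S_k,S'_k)$ whose transition from each pair $(s,t)$ has marginals $P(s)$ and $P(t)$. Its *cost* is $(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb E|r(S_k)-r(S'_k)|$.

**Lemma 1.** *$D(s,t)$ is the minimum cost of a Markov coupling started at $(s,t)$.*

A *homomorphism* is a map $h$ between the states of two MDPs that, for every action $a$, preserves rewards and carries $\mathcal P(s,a)$ to $\mathcal P(h(s),a)$.

**Lemma 2.** *If $h$ is a homomorphism, then $D_\sim(s,h(s))=0$ for all $s$.*

**Definition 1.** A **simulator** encodes states and actions as bit strings and consists of two Boolean circuits. One computes $\mathcal R(s,a)$ in binary. The other samples $\mathcal P(s,a)$ from uniform random bits. An **$\varepsilon$-approximant** for a chain is a circuit $\psi$, with binary fixed-point output, such that $|\psi(s,t)-D(s,t)|\le\varepsilon$ for all $s,t$.

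An algorithm receives the simulator, two states and $H$. Unless stated otherwise, $H$ is an integer written in unary.

Circuits and ReLU networks with weights of polynomial bit length simulate one another with polynomial overhead. Approximants thus include every efficiently evaluable architecture of the form $\psi([\phi(s),\phi(t)])$, with the encoder $\phi$ counted in the size.

## 3 Approximation by independent rollouts

In a deterministic chain there is only one coupling. Two rollouts of length $O(H\log(1/\varepsilon))$ then give $D$ to within $\varepsilon$.

In a stochastic chain, running the two rollouts independently gives one particular Markov coupling. Its cost $U(s,t)$ is the normalized MICo distance of Castro et al. (2021).

**Theorem 1.** *In every chain, $D\le U\le(1+D)/2$. In particular, $U-1/4$ is within $1/4$ of $D$. Moreover, $U$ can be estimated to within $\varepsilon$ in randomized time polynomial in the simulator size, $H$ and $1/\varepsilon$.*

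*Proof.* (Sketch) Independent variables in $[0,1]$ with means $p$ and $p'$ have expected distance at most $(1+|p-p'|)/2$. Every coupling pays at least $|p-p'|$. ∎

This estimator never inspects the simulator and solves no transport problem. We will show that its guarantee is nevertheless optimal.

## 4 Hiding a small chain inside a large one

Our construction allows the rewards to be prescribed in advance.

**Definition 2.** A **reward pattern** is a pair of maps $\rho_0,\rho_1:\{0,1\}^\ell\to[0,1]^J$ with dyadic values, where $\ell,J\ge1$. Let $\|\cdot\|$ denote the mean absolute entry of a vector. For independent uniform seeds $\sigma,\sigma'$, put

$$\mathrm{Same}_{ij}=\mathbb E\|\rho_i(\sigma)-\rho_j(\sigma)\|,\qquad \mathrm{Ind}_{ij}=\mathbb E\|\rho_i(\sigma)-\rho_j(\sigma')\|.$$

The example in the introduction is the *coin pattern*, with $\ell=J=1$ and $\rho_i(\sigma)=\sigma$. It has $\mathrm{Same}_{ij}=0$ and $\mathrm{Ind}_{ij}=1/2$. We identify a language with its indicator function.

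**Theorem 2.** *Fix $L\in\mathrm{PSPACE}$, a reward pattern and $\eta\in(0,1)$. In time polynomial in $n$ one can construct a simulator for a chain $M_n$, the full transition table of a chain $\Lambda_n$, and integers $N_n,H_n\le\mathrm{poly}(n)$. The chain $M_n$ has states $s_{x,i}$, efficiently computable from $x\in\{0,1\}^n$ and $i\in\{0,1\}$. The chain $\Lambda_n$ has states $\lambda_{e,i}$ for $e,i\in\{0,1\}$. They satisfy:*

1. *$M_n$ is a deterministic two-action MDP under the uniform policy.*
2. *There is a homomorphism $h:M_n\to\Lambda_n$ with $h(s_{x,i})=\lambda_{L(x),i}$.*
3. *From $s_{x,i}$, the rewards are zero for $N_n$ steps and then repeat $\rho_i(\sigma)$ forever, with $\sigma$ uniform.*
4. *For $H\ge H_n$ and all $e,i,j$,*
$$D(\lambda_{e,i},\lambda_{e,j})\le \mathrm{Same}_{ij}+\eta,\qquad D(\lambda_{0,i},\lambda_{1,j})\ge \mathrm{Ind}_{ij}-\eta .$$

*Proof.* (Sketch) Arithmetization gives polynomials $f_0,\dots,f_T$ such that $f_0$ is easy to evaluate and $f_T$ computes $L$. A state of $M_n$ describes a field element $e=af_k(x)+b$ without evaluating it. One round produces such a description at level $k-1$. We randomize the round so that the new element is $p(\tau)$, where $\tau$ is uniform and $p$ is a random polynomial of degree at most $12$ whose law depends only on $e$. The described elements then form a small chain of their own.

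Distinct polynomials rarely agree, and a short tag records any disagreement about $\tau$. Hence no coupling is likely to merge two runs that start with different elements. The final element and tag determine *when* the reward seed is drawn. Runs that have not merged draw their seeds at different times, which forces the seeds to be independent. ∎

For the coin pattern, all start states have the same reward process, and there are only polynomially many bisimulation classes. Any two start states are either bisimilar or at distance almost $1/2$, and deciding which is PSPACE-hard.

More generally, the laws of the two reward sequences confine $D$ between their optimal transport cost and their cost under independence. If the common seed realizes an optimal coupling, Theorem 2 makes the two ends of this interval PSPACE-hard to tell apart.

## 5 The approximation threshold

We first give a matching upper bound.

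**Theorem 3.** *For every MDP given by a simulator, $D_\sim(s,t)$ can be computed to within $\varepsilon$ in space polynomial in the simulator size, $H$ and $1/\varepsilon$.*

*Proof.* (Sketch) Iterate (1). Solve each exponentially large transport problem by polynomially many rounds of multiplicative weights, recomputing entries when they are needed. ∎

For constants $0\le\delta_0<\delta_1\le1$, let $\mathrm{Gap}(\delta_0,\delta_1)$ be the problem of distinguishing $D(s,t)\le\delta_0$ from $D(s,t)\ge\delta_1$ in a chain.

**Theorem 4.**

1. *If $\delta_1>(1+\delta_0)/2$, then $\mathrm{Gap}(\delta_0,\delta_1)$ is solvable in randomized polynomial time.*
2. *If $\delta_1<(1+\delta_0)/2$, then it is PSPACE-complete.*
3. *For MDPs with two actions and any $\eta\in(0,1)$, distinguishing $D_\sim(s,t)=0$ from $D_\sim(s,t)\ge1-\eta$ is PSPACE-complete.*

*Proof.* (Sketch) Part 1 follows from Theorem 1. For part 2, use a pattern whose two sides disagree on about a $\delta_0$ fraction of steps and show the coin on the others. For part 3, let the actions select a bit on which the two runs differ. ∎

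Thus MICo is optimal along the whole curve $\delta_1=(1+\delta_0)/2$. It is known to assign positive distances to bisimilar states, and these can be as large as $1/2$. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, every efficiently computable upper bound on $D$ comes arbitrarily close to that value on some bisimilar pairs.

The chain $M_n$ does not depend on $x$. So the hardness persists even with unlimited time to train a network for one fixed environment.

**Corollary 1.** *Fix $\varepsilon>0$, and consider the assertion that every chain has an $\varepsilon$-approximant of size polynomial in its simulator size and $H$. For $\varepsilon>1/4$ the assertion is true. For $\varepsilon<1/4$ it is equivalent to $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

## 6 Learning a metric or an abstraction

Learning methods minimize an average loss, so they might tolerate a few hard pairs. Some also learn an abstract model instead of the metric. We treat both cases.

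**Definition 3.** An **abstraction** of a chain is a finite chain $(\bar r,\bar P)$ together with an encoder $\phi$ into its states. Given a start distribution $\mu$, let $\nu=(1-\gamma)\sum_k\gamma^k\mu P^k$. The loss of the abstraction is

$$\mathbb E_{s\sim\nu}\Big[\,|r(s)-\bar r(\phi(s))|+\mathrm{TV}\big(\phi_\#P(s),\bar P(\phi(s))\big)\Big],$$

where $\phi_\#P(s)$ is the law of the encoded next state.

This is a total-variation form of the DeepMDP losses (Gelada et al. 2019). A homomorphism has loss zero.

**Theorem 5.** *Suppose $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. There are efficiently constructible simulators, with polynomial horizons $H$ and efficiently samplable start distributions $\mu$, that have the following properties. The $n$th chain has an abstraction with $\mathrm{poly}(n)$ states and loss zero. Its start distribution is supported on two bisimulation classes at distance $\Delta\ge0.45$. For every $c$ there are infinitely many $n$ such that:*

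1. *Every circuit $\psi$ of size at most $n^c$ satisfies*
$$\mathbb E_{s,t\sim\mu}\big(\psi(s,t)-D(s,t)\big)^2\ge(1-n^{-c})\,\Delta^2/4 .$$
*The constant predictor $\Delta/2$ has error exactly $\Delta^2/4$.*
2. *Every abstraction with at most $n^c$ states and an encoder circuit of size at most $n^c$ has loss at least $1/(10H)$. An abstraction that keeps only a clock and the current reward has loss at most $1/(2H)$.*

*Proof.* (Sketch) Apply Theorem 2 to a language that is hard on average. A better predictor or abstraction would correlate with that language. ∎

## 7 Short horizons

Theorem 2 uses a polynomial horizon, whereas in practice $\gamma$ is usually fixed. The threshold $1/4$ already appears at a horizon that is nearly constant. Recall that $\log^*n$ counts the applications of $\log_2$ needed to bring $n$ to at most $1$.

**Theorem 6.** *Fix $\eta\in(0,1/4)$. A polynomial-time reduction maps a Boolean formula of size $n$ to a simulator for a chain, two states $s,t$, and an integer $N\le\log^*n+O_\eta(1)$. For every $\gamma$:*

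- *if the formula is satisfiable, then $D(s,t)\le\eta\gamma^N$;*
- *otherwise, $D(s,t)\ge(1/2-\eta)\gamma^N$.*

*Hence every constant error below $1/4$ is NP-hard to achieve already for $H=O(\log^*n)$. Also, unless $\mathrm P=\mathrm{NP}$, for no fixed $\gamma$ can $D$ be approximated to within $\varepsilon$ in time polynomial in the simulator size times a fixed-height tower of exponentials in $1/\varepsilon$.*

*Proof.* (Sketch) The two states jump to random elements of two cosets of a linear code, so a good coupling amounts to a good solution of a linear system. Repeated hashing shrinks any remaining disagreement to constant size in about $\log^*n$ steps. ∎

## 8 Related work

For explicitly listed chains, Chen, van Breugel, and Worrell (2012) showed that the metric is computable in polynomial time and that bisimilarity is P-hard. Suilen and Pérez (2026) reduced the metric of an explicit MDP to a robust MDP, which has led to a polynomial-time algorithm (arXiv:2612.22698). Calo et al. (2024; 2025) give algorithms from models and from sample streams. All these algorithms have costs polynomial in the number of states.

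The closest earlier hardness results concern exact equivalence in succinct systems. They include bisimilarity of safe nets (Jategaonkar and Meyer 1996) and minimization of factored MDPs (Goldsmith and Sloan 2000; Givan, Dean, and Greig 2003). They do not give a constant gap for the on-policy metric. Condon et al. (1997) used proof systems to show that stochastic control problems are PSPACE-hard to approximate, with the controller acting as prover. Our chains have no controller, and their values are known.

Sahai and Vadhan (2003) proved that distinguishing close from distant samplable distributions is complete for statistical zero knowledge. In our main instances the reward laws are identical. Golowich, Moitra, and Rohatgi (2024) give cryptographic lower bounds for exploration in MDPs with small latent spaces. The assumption in Corollary 1 is weaker than cryptographic ones, and it is also necessary.

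Several of our tools are borrowed. The arithmetization is due to Lund et al. (1992) and Shamir (1992), in the form given by Shen (1992). The encoding of a product by affine pieces comes from randomized encodings (Ishai and Kushilevitz 2000; Applebaum, Ishai, and Kushilevitz 2011). Masking by random polynomials is familiar from instance hiding (Beaver and Feigenbaum 1990). Transport between cosets was used by Khot and Naor (2006), and iterated hashing by Gemmell and Naor (1993). What we add is a way to turn these tools into an exact homomorphism onto a small chain in which every coupling is nearly as costly as independence.

## 9 Conclusion

With a deterministic policy in a deterministic MDP, the on-policy metric can be approximated efficiently to any accuracy. With one coin toss per step, the best efficient additive guarantee becomes $1/4$, unless $\mathrm{PSPACE}=\mathrm{BPP}$. Access to the simulator's code and a small known quotient do not help. Under the corresponding assumption for circuits, neither does unlimited training time.

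These results concern worst-case environments, and they do not say that the metric is hard on any particular benchmark. They also do not obstruct value learning, since the hard states of the coin pattern have equal values. They show that a general guarantee for learned bisimulation metrics needs more than a small latent space. One sufficient addition, when the latent model is known, is that the map into it be efficiently computable. Finding natural conditions on the dynamics that ensure this remains open.

## Appendix A Complete proofs

### A.1 Lemmas 1 and 2, and Theorem 1

*Proof of Lemma 1.* By (1), every one-step coupling from $(s,t)$ satisfies

$$D(s,t)\le(1-\gamma)|r(s)-r(t)|+\gamma\,\mathbb E D(S_1,S_1'),$$

with equality for an optimal one. Unroll this inequality. The remainder after $k$ steps is at most $\gamma^k$. ∎

We will often use the following property of a Markov coupling: conditionally on the joint past, each coordinate continues as a copy of the chain. It holds because the conditional law of its next state depends only on its own current state.

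*Proof of Lemma 2.* Let $m=\max_sD_\sim(s,h(s))$. For each action, couple the next state $s'$ with $h(s')$. Then (1) gives $m\le\gamma m$. ∎

*Proof of Theorem 1.* Lemma 1 gives $D\le U$. Let $p_k,p'_k$ be the expected rewards at time $k$ from $s$ and $t$. For $y,y'\in[0,1]$ we have $|y-y'|\le y+y'-2yy'$. So independent rollouts satisfy

$$\mathbb E|r(S_k)-r(S'_k)|\le\tfrac12-2(p_k-\tfrac12)(p'_k-\tfrac12)\le\tfrac12+\tfrac12(p_k-p'_k)^2\le\tfrac12+\tfrac12|p_k-p_k'|.$$

Lemma 1 also gives $(1-\gamma)\sum_k\gamma^k|p_k-p_k'|\le D(s,t)$. Hence $U\le(1+D)/2$, and $0\le U-D\le1/2$.

Truncating the rollouts after $\lceil H\ln(2/\varepsilon)\rceil$ steps changes their cost by at most $\varepsilon/2$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(1/\zeta))$ pairs of rollouts then estimate $U$ to within $\varepsilon$ with failure probability at most $\zeta$. ∎

### A.2 Theorem 2

**Step 1: arithmetization.** In polynomial time one can construct a prenex quantified Boolean formula with $n$ free variables that computes $L$ on $\{0,1\}^n$ (Stockmeyer and Meyer 1973). After adding innermost existential variables, we may assume that its matrix is a CNF in which each variable occurs at most three times. To bound the occurrences, replace them by fresh copies, and tie each variable to its copies by a cycle of implications. Let $m$ be the total number of variables.

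Work in characteristic two, and write negation as $x_j\mapsto1+x_j$. The polynomial

$$f_0=\prod_{\text{clauses }C}\Big(1+\prod_{l\in C}(1+l)\Big)$$

agrees with the matrix on Boolean points. It is efficiently evaluable and has degree at most $3$ in each variable.

For a polynomial $f$, let $A$ and $B$ be its restrictions to $x_j=0$ and $x_j=1$. Define

$$\forall_jf=AB,\qquad \exists_jf=AB+A+B,\qquad \mathrm{Lin}_jf=(1+x_j)A+x_jB .$$

For each quantifier, from the innermost outward, apply $\mathrm{Lin}_1,\dots,\mathrm{Lin}_m$ and then the operator of that quantifier. This gives $f_0,f_1,\dots,f_T$ with $T\le m(m+1)$.

The operator $\mathrm{Lin}_j$ preserves values on Boolean points, makes the degree in $x_j$ at most one, and raises no other degree. Quantifier operators are applied only to multilinear polynomials. Therefore every $f_k$ has degree at most $3$ in each variable. Also $f_T(x)=L(x)$ for Boolean inputs $x$, which we pad with zeros to length $m$.

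At step $k$, write $x[\xi]$ for $x$ with the coordinate acted on replaced by $\xi$. Then

$$f_k(x)=c_0AB+c_1A+c_2B,\qquad A=f_{k-1}(x[0]),\quad B=f_{k-1}(x[1]),\tag{2}$$

where $c_0,c_1,c_2$ are efficiently computable from $k$ and $x$.

Let $q=2^\kappa$ be the least power of two that is at least $24T/\eta$, and let $\mathbb F=\mathbb F_q$. Encode field elements by $\kappa$ bits so that addition is bitwise XOR. Fix distinct $\theta_1,\dots,\theta_4\in\mathbb F$ and put $Z(X)=\prod_j(X+\theta_j)$. Let $I(y_1,\dots,y_4)$ be the polynomial of degree at most $3$ with value $y_j$ at $\theta_j$.

**Step 2: the small chain $\Lambda_n$.** The chain tosses one fair coin per step and remembers the side $i$ throughout. It has three stages, and its rewards are zero in the first two.

*Rounds.* The chain holds a register $z=(e,u,v)\in\mathbb F^3$ and performs rounds $k=T,\dots,1$. A round collects $13\kappa$ coins and reads them, in order, as

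$$y_1,\ y_2,\ y_3\in\mathbb F,\qquad w\in\mathbb F[X]\text{ of degree at most }8,\qquad \tau\in\mathbb F .$$

It then sets

$$y_4=e+y_1y_2+y_3,\qquad p=I(y_1,\dots,y_4)+Zw,\qquad z\leftarrow\big(p(\tau),\ \tau,\ u+v\tau\big).\tag{3}$$

A state in this stage consists of $i$, $k$, $z$ and the coins collected so far in the round. The state $\lambda_{e,i}$ begins round $T$ with register $(e,0,0)$.

*Waiting.* Number the $q^3$ possible registers. The chain runs for $q^3$ blocks of $\ell$ steps. It records as $\sigma$ the coins of the block whose number is that of $z$, and it ignores all other coins.

*Output.* The chain keeps $\sigma$ and cycles forever through the entries of $\rho_i(\sigma)$, giving them as rewards.

There are $O(Tq^{16})=\mathrm{poly}(n)$ states. Output begins at time $N_n=13\kappa T+\ell q^3$. Set $H_n=\lceil2(N_n+J)/\eta\rceil$.

**Step 3: distances in $\Lambda_n$.** Consider any Markov coupling of two runs that are at the same time step.

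*Claim 1. If the registers differ at the start of a round, they differ at its end with conditional probability at least $1-12/q$.*

Condition on the joint history just before $\tau$ is drawn. The polynomials $p,p'$ of the two runs are then fixed and have degree at most $12$. By (3),

$$p(\theta_1)p(\theta_2)+p(\theta_3)+p(\theta_4)=e,$$

so $e\ne e'$ implies $p\ne p'$. Thus either $p\ne p'$ or $(u,v)\ne(u',v')$. The new registers can agree only if $\tau=\tau'$, $p(\tau)=p'(\tau)$ and $u+v\tau=u'+v'\tau$. This confines the uniform element $\tau$ to at most $12$ values, which proves the claim.

*Claim 2. If the registers differ at the start of waiting, the seeds $\sigma,\sigma'$ are conditionally independent and uniform.*

Suppose that the first run's block comes earlier. When the second run's block begins, $\sigma$ is determined by the joint past. Given that past, $\sigma'$ is uniform. This proves the claim.

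For a sequence in $[0,1]$ of period $J$, the normalized discounted sum is a weighted average over one period, with every weight at least $\gamma^J/J$. It therefore differs from the plain average by at most $1-\gamma^J\le J/H$.

Using the same coins from $\lambda_{e,i}$ and $\lambda_{e,j}$ produces the same seed. By Lemma 1,

$$D(\lambda_{e,i},\lambda_{e,j})\le\mathrm{Same}_{ij}+J/H.$$

Now take an optimal Markov coupling from $(\lambda_{0,i},\lambda_{1,j})$. By Claim 1, the registers still differ after all rounds with probability at least $1-12T/q$. By Claim 2,

$$D(\lambda_{0,i},\lambda_{1,j})\ge\gamma^{N_n}\Big(1-\frac{12T}q\Big)\Big(\mathrm{Ind}_{ij}-\frac JH\Big)\ge \mathrm{Ind}_{ij}-\frac{N_n+J}{H}-\frac{12T}{q}.$$

The choices of $q$ and $H_n$ give property 4.

**Step 4: the large chain $M_n$.** This chain also remembers $i$ and performs rounds $k=T,\dots,1$, collecting one coin per step. Its register is $(x,a,b,u,v)\in\mathbb F^m\times\mathbb F^4$. The state $s_{x,i}$ begins round $T$ with register $(x,1,0,0,0)$.

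Round $k$ reads its $13\kappa$ coins, in order, as $r_1,r_2,r_3\in\mathbb F$, a polynomial $\tilde w$ of degree at most $8$, and $\tau\in\mathbb F$. With the coefficients from (2), it computes

$$\begin{aligned}(a_1,b_1)&=(ac_0,\ r_1), &(a_2,b_2)&=(1,\ r_2),\\ (a_3,b_3)&=(ac_1+ac_0r_2,\ r_3), &(a_4,b_4)&=(ac_2+r_1,\ b+r_1r_2+r_3),\end{aligned}$$

and the polynomials

$$\xi=I(0,1,0,1),\qquad \hat a=I(a_1,\dots,a_4),\qquad \hat b=I(b_1,\dots,b_4)+Z\tilde w .$$

The new register is

$$\big(x[\xi(\tau)],\ \hat a(\tau),\ \hat b(\tau),\ \tau,\ u+v\tau\big).\tag{4}$$

The transition that ends round $1$ also converts the new register $(x,a,b,u,v)$ into $z=(af_0(x)+b,u,v)$. The chain then runs the same waiting and output stages as $\Lambda_n$.

The simulator never evaluates $f_k$ for $k>0$, so it has polynomial size. Regarding the two sides of the coin as actions gives property 1. Property 3 holds because the seed is uniform whatever $z$ is.

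**Step 5: the homomorphism.** Associate with a register of $M_n$ in round $k$ the register $(e,u,v)$ of $\Lambda_n$, where

$$e=af_k(x)+b .$$

With $A,B$ as in (2), define

$$y_1=a_1A+b_1,\quad y_2=a_2B+b_2,\quad y_3=a_3A+b_3,\quad y_4=a_4B+b_4 .$$

Expanding in characteristic two gives

$$y_1y_2+y_3+y_4=ac_0AB+ac_1A+ac_2B+b=e .\tag{5}$$

The polynomial $g(X)=\hat a(X)\,f_{k-1}(x[\xi(X)])$ has degree at most $3+3\cdot3=12$. Dividing by $Z$ gives

$$g=I\big(g(\theta_1),\dots,g(\theta_4)\big)+Zw_0,\qquad \deg w_0\le8 .$$

The quotient $w_0$ depends only on $k$, the register, $r_1$ and $r_2$. Since $g(\theta_j)+b_j=y_j$,

$$g+\hat b=I(y_1,\dots,y_4)+Z(\tilde w+w_0).\tag{6}$$

Give $\Lambda_n$ the coins

$$y_1=r_1+ac_0A,\quad y_2=r_2+B,\quad y_3=r_3+a_3A,\quad w=\tilde w+w_0,\quad \tau .\tag{7}$$

By (5) and (6), the polynomial $p$ that it forms in (3) equals $g+\hat b$. Its new element is therefore

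$$p(\tau)=\hat a(\tau)f_{k-1}(x[\xi(\tau)])+\hat b(\tau).$$

So its new register is exactly the one associated with (4).

In (7), each block of coins is shifted by an amount determined by $k$, the register and the earlier blocks. Since addition is XOR, each coin of $\Lambda_n$ equals the corresponding coin of $M_n$ plus a bit determined by the current state of $M_n$. In particular, (7) maps prefixes of coins to prefixes of coins.

Define $h$ during the rounds by keeping $i$ and $k$, taking the associated register, and translating the prefix by (7). In the other two stages let $h$ be the identity. At every state $s$, the map $h$ sends the two coin outcomes to the two coin outcomes at $h(s)$, possibly swapped. It preserves rewards, and the coin is fair, so $h$ is a homomorphism. Finally, $h(s_{x,i})=\lambda_{f_T(x),i}=\lambda_{L(x),i}$. This is property 2. ∎

### A.3 Theorem 3

**Transport in small space.** Let $\Omega=\{0,1\}^b$, with $b\ge1$, and suppose a cost $c:\Omega^2\to[0,1]$ is available as a subroutine. Let $W$ be the optimal transport cost between two uniform distributions on $\Omega$. We approximate $W$ to within $3\delta$ using additional space $\mathrm{poly}(b,1/\delta)$.

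For a row-stochastic matrix $K$ with column sums $K_j$, and for $g\in\{0,1\}^\Omega$, put

$$\Psi(K,g)=2^{-b}\Big[\sum_{i,j}K(i,j)c(i,j)+\sum_jg(j)(1-K_j)\Big],\qquad V(K)=\max_g\Psi(K,g).$$

The second marginal of $2^{-b}K$ has total variation distance $2^{-b}\sum_j(1-K_j)_+$ from uniform. Moving that much mass within rows produces a valid coupling, at an extra cost of at most one per unit of mass. Hence $V(K)\ge W$. If $2^{-b}K^*$ is an optimal coupling, then $\Psi(K^*,g)=W$ for every $g$.

For $k=1,\dots,Q$, with $Q=\lceil2b/\delta^2\rceil$, define the rows of $K^{(k)}$ by

$$K^{(k)}(i,j)\ \propto\ \exp\Big(-\delta\sum_{l<k}\big(c(i,j)-g_l(j)\big)\Big).$$

Compute $K^{(k)}_j$ to within $\delta$ by a fixed deterministic procedure. Set $g_k(j)=1$ if the result is below $1$, and $g_k(j)=0$ otherwise. Then $V(K^{(k)})\le\Psi(K^{(k)},g_k)+\delta$.

Exponential weights with rate $\delta$ and losses in $[-1,1]$ has regret at most $\ln|\Omega|/\delta+\delta Q/2\le\delta Q$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Applying this bound to each row and averaging gives

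$$W\le\frac1Q\sum_kV(K^{(k)})\le\frac1Q\sum_k\Psi(K^*,g_k)+2\delta=W+2\delta .$$

We output the first average, evaluated to within $\delta$.

Computing one bit $g_k(j)$ requires loops over $\Omega$, arithmetic with $\mathrm{poly}(b,1/\delta)$ bits, and calls to $c$ and to $g_l$ for $l<k$. Recompute these values at every call. The recursion has depth at most $Q$, so the space is polynomial.

**Iteration.** Let $\Omega$ be the set of the simulator's random strings. Every coupling of two next-state distributions lifts to a coupling of the random strings, by sampling each string conditionally on its outcome. So each transport term in (1) has the form just treated.

Starting from zero, iterate (1) $k$ times with this approximation. Loop over the actions, and round each result to a multiple of $\delta$ in $[0,1]$. Each iteration adds error at most $4\delta$, and the exact operator is a $\gamma$-contraction on arbitrary cost functions. The final error is at most $4\delta H+\gamma^k$.

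Take a dyadic $\delta\in[\varepsilon/(16H),\varepsilon/(8H)]$ and $k=\lceil H\ln(2/\varepsilon)\rceil$. Evaluating the iterates recursively uses polynomial space. ∎

### A.4 Theorem 4 and Corollary 1

*Proof of Theorem 4.* For part 1, Theorem 1 shows that $D\le\delta_0$ implies $U\le(1+\delta_0)/2$, while $D\ge\delta_1$ implies $U\ge\delta_1$. Estimating $U$ separates the cases.

Membership in PSPACE for parts 2 and 3 follows from Theorem 3.

For hardness in part 2, apply Theorem 2 to a PSPACE-complete language, and use the pair $(s_{x,0},\lambda_{1,j})$ in the union of $M_n$ and $\Lambda_n$. By Lemma 2, its distance is $D(\lambda_{L(x),0},\lambda_{1,j})$.

If $\delta_0=0$, take the coin pattern and $j=0$. The distance is $0$ for $x\in L$ and at least $1/2-\eta$ otherwise.

If $\delta_0>0$, choose a rational $c\in(0,\delta_0)$ with $(1+c)/2>\delta_1$, and choose $J$ so that $cJ$ is an integer. Let $\ell=1$, and let $\rho_i(\sigma)$ have $cJ$ entries equal to $i$ followed by entries equal to $\sigma$. Then $\mathrm{Same}_{01}=c$ and $\mathrm{Ind}_{01}=(1+c)/2$. Take $j=1$. In both cases a small enough $\eta$ completes the reduction.

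For part 3, give both chains two actions. During the rounds, either action tosses the fair coin. Replace the last two stages by zero-reward states $(z,j)$, for $1\le j\le3\kappa$, entered at $j=1$. One action moves to $(z,\min(j+1,3\kappa))$. The other moves to an absorbing state whose reward is the $j$th bit of $z$.

The map $h$ is still a homomorphism, so $D_\sim(s_{x,0},\lambda_{1,0})=0$ for $x\in L$. If $z\ne z'$, selecting a bit on which they differ gives $D_\sim((z,1),(z',1))\ge\gamma^{3\kappa}$. During the rounds the maximum in (1) is vacuous. Unrolling (1) with optimal couplings and using Claim 1 gives, for $x\notin L$ and $H\ge H_n$,

$$D_\sim(s_{x,0},\lambda_{1,0})\ge\gamma^{13\kappa T+3\kappa}(1-12T/q)\ge1-\eta .\qquad∎$$

*Proof of Corollary 1.* Let $\varepsilon>1/4$, and suppose states have $b$ bits. Estimate $U$ to within $\varepsilon-1/4$ with failure probability below $2^{-2b}$. Some choice of the random bits works for all pairs. Fixing those bits and subtracting $1/4$ gives an approximant of polynomial size.

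Let $\varepsilon<1/4$. The output bits of the algorithm in Theorem 3 define a PSPACE language. So $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ yields approximants of polynomial size.

Conversely, apply Theorem 2 to any $L\in\mathrm{PSPACE}$, with the coin pattern and $1/2-\eta>2\varepsilon$. An $\varepsilon$-approximant $\psi$ for the union of $M_n$ and $\Lambda_n$, at horizon $H_n$, satisfies $\psi(s_{x,0},\lambda_{1,0})\le\varepsilon$ exactly when $x\in L$. Hence $L\in\mathrm{P/poly}$. ∎

### A.5 Theorem 5

We use the worst-case to average-case equivalence for PSPACE. It follows from Babai et al. (1993) and Yao's XOR lemma; see also Trevisan and Vadhan (2007).

> If $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, there is $L\in\mathrm{PSPACE}$ such that, for every $c'$ and infinitely many $n$, no circuit of size $n^{c'}$ agrees with $L$ on more than a $1/2+n^{-c'}$ fraction of $\{0,1\}^n$.

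Apply Theorem 2 to this $L$, with the coin pattern, $\eta=0.05$ and $H=H_n$. Use only side $i=0$ and drop it from the notation. Let $\mu$ be the law of $s_x$ for uniform $x$, and let $\Delta=D(\lambda_0,\lambda_1)\ge0.45$. The homomorphism $h$ is an abstraction of loss zero. Given $c$, choose $c'$ sufficiently large, and let $n$ be a large length at which $L$ is hard.

*Part 1.* Put $\chi(x)=(-1)^{L(x)}$. Then $D(s_x,s_{x'})=\frac\Delta2(1-\chi(x)\chi(x'))$, so the constant $\Delta/2$ has error $\Delta^2/4$.

Clip $\psi$ to $[0,\Delta]$, which cannot increase its error. Write the result as $\frac\Delta2(1-g(x,x'))$, with $|g|\le1$. The error is then

$$\frac{\Delta^2}4\,\mathbb E\big(g(x,x')-\chi(x)\chi(x')\big)^2\ge\frac{\Delta^2}4\Big(1-2\,\mathbb E\big[g(x,x')\chi(x)\chi(x')\big]\Big).$$

We have $g=\mathbb E_\theta\,\mathrm{sgn}(g-\theta)$ for $\theta$ uniform on $(-1,1)$. For fixed $x'$ and $\theta$, the function $x\mapsto\chi(x')\,\mathrm{sgn}(g(x,x')-\theta)$ compares the output of $\psi$ with a constant. It has a circuit of size at most $n^{c'}$, so its correlation with $\chi$ is at most $2n^{-c'}$. Averaging over $x'$ and $\theta$ bounds the error below by $(1-4n^{-c'})\Delta^2/4$, which suffices.

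*Part 2.* Let $E(s)$ be the bracketed term in Definition 3, and let $G(s)=D(s,\phi(s))$. Transport $P(s)$ first to $\phi_\#P(s)$, along $\phi$, and then to $\bar P(\phi(s))$. Since $D\le1$, equation (1) gives

$$G(s)\le E(s)+\gamma\,\mathbb E_{s'\sim P(s)}G(s').$$

Unrolling yields $\mathbb E_\mu G\le H\,\mathbb E_\nu E$.

Label each abstract state by the index of the nearer of $\lambda_0$ and $\lambda_1$. If the label of $\phi(s_x)$ is not $L(x)$, then $G(s_x)=D(\lambda_{L(x)},\phi(s_x))\ge\Delta/2$. If the loss were below $1/(10H)$, Markov's inequality would bound the probability of this event by $0.2/\Delta\le4/9$. The encoder, followed by a table of at most $n^c$ labels, would then compute $L$ on at least $5/9$ of its inputs. This contradicts the hardness of $L$.

Finally, consider the encoder that keeps the time step before output begins and the reward afterwards. Let the abstract chain count up to time $N_n-1$ and then toss the reward coin. Its prediction is exact except at time $N_n-1$, when its total variation error is at most $1/2$. Its loss is at most $1/(2H)$. ∎

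### A.6 Theorem 6

Choose integers $R\ge1$ and $K_0\ge64$ such that $(4/5)^R+2/K_0\le\eta$. Let $\zeta=\min(1/10,\eta/R)$.

Håstad (2001) gives a polynomial-time reduction from satisfiability to linear systems $Av=b$ over $\mathbb F_2$ with the following guarantee. If the formula is satisfiable, some $v^*$ violates at most a $\zeta$ fraction of the equations. Otherwise, every $v$ violates at least a $1/2-\zeta$ fraction. Pad with equations $0=0$ until the number $m$ of equations reaches the next power of two. The second fraction remains at least $1/5$.

**The chain.** All states record the time step, and rewards are zero before absorption.

1. For uniform $v$, the state $s$ moves to $y=Av$ and the state $t$ moves to $y=Av+b$.
2. The state $y$ moves to the bit string $z=(j_1,y_{j_1},\dots,j_R,y_{j_R})$, for independent uniform indices $j_1,\dots,j_R$.
3. While $z$ has length $K>K_0$, put $k=\lceil2\log_2K\rceil$ and draw $\tau$ uniformly from $\mathbb F_{2^k}$. Move to the string $(\tau,\sum_{l<K}z_l\tau^l)$, which has length $2k$.
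4. Run the waiting and output stages of Section A.2 with the coin pattern, using one block for each string of the final length.

This chain has a simulator of polynomial size.

**Its depth.** A hashing step maps length $K$ to at most $4\log_2K+2$, which is at most $K/2$ for $K>64$. If $K\le32B$ with $B\ge2$, the new length is at most $22+4\log_2B\le32\log_2B$. So there are at most $\log^*n+O_\eta(1)$ hashing steps. Waiting takes at most $2^{K_0}$ steps. Absorption thus occurs at a fixed time $N\le\log^*n+O_\eta(1)$.

**Satisfiable case.** Use $v$ from $s$ and $v+v^*$ from $t$. The resulting words differ in at most a $\zeta$ fraction of positions. Use the same randomness in both runs from then on. The runs merge after the second step with probability at least $1-R\zeta$. By Lemma 1, $D(s,t)\le\eta\gamma^N$.

**Unsatisfiable case.** Take any Markov coupling. The two words always differ in at least a fifth of their positions. So the strings after the second step agree with probability at most $(4/5)^R$.

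Distinct strings of length $K$ can merge in a hashing step only if $\tau$ is a root of their difference polynomial. This has conditional probability at most $K/2^k\le1/K$. Since the lengths at least halve, these probabilities sum to at most $2/K_0$.

The runs therefore begin waiting with different strings with probability at least $1-\eta$. By Claim 2, their reward coins are then independent. Hence

$$D(s,t)\ge\tfrac12(1-\eta)\gamma^N\ge(\tfrac12-\eta)\gamma^N.$$

**Consequences.** For $H=\lceil N/\eta\rceil$ we have $\gamma^N\ge1-\eta$. The two cases then have $D\le\eta$ and $D\ge1/2-2\eta$. For small enough $\eta$, any given error below $1/4$ separates them.

For fixed $\gamma$, take $\eta=1/10$ and $\varepsilon=\gamma^N/8$. This accuracy separates the two cases, and $1/\varepsilon=2^{O(\log^*n)}$. Every fixed-height tower of exponentials in this quantity is $O(n)$. An algorithm with the stated running time would therefore decide satisfiability in polynomial time. ∎
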